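# One Sequence of Complex Step Sizes Solves Almost Every Polynomial System from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton-like methods whose linear operator is chosen before the equation is known. We prove that there is a single sequence of complex numbers $\alpha_t$ for which the method $x_{t+1}=x_t-\alpha_tF(x_t)$ has two properties. It converges locally to every simple zero of every holomorphic map in finite dimension. For every dimension and degree, it also converges to a zero for an open set of full measure of pairs $(F,x_0)$, where $F$ is a square complex polynomial system. The method uses no derivatives, memory, complex conjugation or tests. A randomized version with one frozen matrix converges almost surely, from every starting point, for every polynomial system that is bounded away from zero at infinity and whose Jacobian determinant is not identically zero. These are existence results in exact arithmetic, with no bound on the global cost. We also show that no bounded sequence of steps gives a linear rate for all linear equations.

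**Keywords:** flexible and frozen linear operator; $k$-step method; convergence region; general convergence; Newton flow

## 1. Introduction

Let $X$ be a complex Banach space, $D\subset X$ an open set and $F:D\to X$ a holomorphic map. We write $U(x,\rho)$ and $\bar U(x,\rho)$ for the open and closed balls with center $x$ and radius $\rho$. The space of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $d$ is denoted by $\mathcal P_{n,d}$. Algebraic systems and many nonlinear integral equations take the form

$$F(x)=0. \tag{1}$$

Newton's method and many of its relatives can be written as

$$x_{t+1}=x_t-A_t^{-1}F(x_t),\qquad t=0,1,2,\dots \tag{2}$$

Argyros and George [1] gave a unified semi-local analysis for a flexible operator $A(x)$ that is frozen for $k$ steps at a time. Two aims motivate their work: avoiding derivatives and enlarging the convergence region. As is customary, their conditions keep $A$ close to $F'$, and their region is a neighborhood of a solution. We ask how far the two aims can be pushed together.

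The cheapest conceivable operator is $A_t=\alpha_t^{-1}I$, where the numbers $\alpha_t$ depend neither on $F$ nor on the iterates. It gives

$$x_{t+1}=x_t-\alpha_tF(x_t). \tag{3}$$

The standard for a large convergence region goes back to Smale [2]. We call a method *generally convergent* on $\mathcal P_{n,d}$ if it converges to a zero for all $(F,x_0)$ in an open subset of $\mathcal P_{n,d}\times\mathbb C^n$ of full Lebesgue measure.

Newton's method does not have this property. McMullen [3] proved that no stationary iteration that is rational over $\mathbb C$ has it for $n=1$ and $d\ge4$. Shub and Smale [4] achieved it for systems with a stationary method that uses derivatives and complex conjugation. Sumi [5] showed that Newton's method with random complex relaxation parameters converges almost surely for polynomials in one variable.

Much less was known about (3). For linear equations it is Richardson's iteration, whose steps are classically chosen from a known set containing the spectrum [6]. Spectral residual methods choose the steps adaptively, and their convergence to a zero is proved under conditions such as definiteness of the Jacobian [7]. Shugart and Altschuler [8] obtained convergence for convex-concave saddle problems from time-varying steps of both signs. Their use of steps that cancel to first order is the closest precedent for our Lemma 1.

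Our main result is that *one sequence of complex steps makes Method (3) generally convergent in all dimensions and degrees* (Theorem 2). The sequence is not periodic, so there is no conflict with [3]. To our knowledge, the result is new even in one variable.

The proof makes (3) follow the Newton flow $y'=-F'(y)^{-1}F(y)$, whose use for global convergence is classical [9]. We first show that scalar steps can follow the field $-q(F')F$ for any polynomial $q$. One would like to take $q(\lambda)\approx1/\lambda$. However, such an approximation must break down along some channel from $0$ to $\infty$, and the eigenvalues of $F'$ may cross every such channel along a Newton trajectory. We therefore design $q$ so that an eigenvalue approaching the channel is usually stopped at its edge, and we keep moving the channel at random.

Section 2 lists the conditions. Section 3 contains the convergence analysis and its limitations, and Section 4 concludes.

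## 2. Convergence Conditions

The local results use Condition (A):

**(a1)** $F:D\to X$ is holomorphic and $F(x^*)=0$ for some $x^*\in D$.

**(a2)** $F'(x^*)$ is invertible and $F'(x^*)-I$ is compact.

In finite dimension, Condition (A) says only that $x^*$ is a simple zero.

Put $N(x)=F'(x)^{-1}F(x)$. Let $F\in\mathcal P_{n,d}$, and suppose that $F'(x)$ has $n$ distinct nonzero eigenvalues $\lambda_j(x)$ with spectral projections $P_j(x)$. These are locally holomorphic in $x$. We call the pair $(F,x)$ *regular* if, in addition,

$$d\lambda_j(x)\,[P_j(x)N(x)]\ne0,\qquad j=1,\dots,n. \tag{4}$$

The global results use parts of Condition (B):

**(b1)** $F:\mathbb C^n\to\mathbb C^n$ is polynomial and $\det F'\not\equiv0$.

**(b2)** $\liminf_{\|x\|\to\infty}\|F(x)\|>0$.

**(b3)** The pair $(F,x)$ is regular for at least one $x$.

Regularity is an algebraic condition. Set

$$\chi(x,\lambda)=\det(\lambda I-F'(x)),\qquad \psi(x,\lambda)=\partial_x\chi(x,\lambda)\big[\operatorname{adj}(\lambda I-F'(x))F(x)\big].$$

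At a simple eigenvalue, $P_j=\operatorname{adj}(\lambda_jI-F')/\partial_\lambda\chi$ and $d\lambda_j=-\partial_x\chi/\partial_\lambda\chi$. Hence $(F,x)$ is regular exactly when

$$\Delta(F,x):=\prod_{j=1}^n\lambda_j\,\partial_\lambda\chi(x,\lambda_j)\,\psi(x,\lambda_j)\ne0 .$$

Being symmetric in the eigenvalues, $\Delta$ is a polynomial in $(F,x)$. For $d\ge2$ it is not identically zero, as $F=(x_1^2,\dots,x_n^2)$ shows. Moreover, the top-degree parts of a generic system have no common nontrivial zero. Thus Condition (B) holds for almost every $F\in\mathcal P_{n,d}$ when $d\ge2$.

We use two published results.

* **Runge's theorem** [10, Chapter 13]. If $K\subset\mathbb C$ is compact with connected complement, then every function holomorphic near $K$ is a uniform limit of polynomials on $K$.
* **Jelonek's theorem** [11]. Under (b1), the set of values over which $F$ is not proper is contained in an algebraic hypersurface.

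## 3. Local and Global Convergence

Write $E_\alpha(x)=x-\alpha F(x)$. A *word* is a finite list of nonzero complex numbers, called its letters. Applying a word to a point means applying the corresponding maps $E_\alpha$ in order. The first lemma starts with the order-raising device of composition methods [12], used here with roots of unity.

**Lemma 1.** *Let $q$ be a polynomial, $\delta,\varepsilon>0$ and $\Lambda\ge1$. There is a word, with letters of modulus at most $\varepsilon$, that has the following property for all $X$ and $F$. Suppose that $y:[0,\delta]\to X$ solves*

$$y'=-q(F'(y))F(y), \tag{5}$$

*and that $F$ is holomorphic with $\|F\|\le\Lambda$ on the $1/\Lambda$-neighborhood of this arc. Then the word, applied to $y(0)$, keeps all iterates within $\varepsilon$ of the arc and ends within $\varepsilon$ of $y(\delta)$.*

**Proof.** Write $q(\lambda)=\sum_{j=0}^pq_j\lambda^j$ with $p\ge1$. Fix $z$ within $1/(2\Lambda)$ of the arc. A composition of a fixed number of maps $E_{\beta h}$ with $|\beta|=1$ is holomorphic in $(h,x)$ for small $h\in\mathbb C$ and $x\in U(z,1/(4\Lambda))$, and its displacement is uniformly bounded. By Cauchy's estimates, all constants in the $O$-terms below depend only on $q$ and $\Lambda$.

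Define

$$W_1(h)=E_h,\qquad W_{j+1}(h)=W_j(e^{i\pi/j}h)\circ W_j(h).$$

If $W_j(h)=\mathrm{id}+h^jY+O(h^{j+1})$, the two terms of order $h^j$ in $W_{j+1}(h)$ cancel. By induction, $W_j(h)=\mathrm{id}+O(h^j)$.

Split off the first step by writing $W_{2p+2}(h)=V_h\circ E_h$. Differentiation in $x$ gives

$$V_h'(E_hx)\,(I-hF'(x))=I+O(h^{2p+2}).$$

Since $E_{h+\eta}x=E_hx-\eta F(x)$, we obtain for $|\eta|\le|h|$ and $x\in U(z,1/(8\Lambda))$ that

$$V_h(E_{h+\eta}x)=x-\eta\,(I-hF'(x))^{-1}F(x)+O(|\eta|^2+|h|^{2p+2}). \tag{6}$$

Now let $h>0$ be small and put $\tau=h^{2p+1}$. For $l=0,\dots,p$, set

$$h_l=he^{2\pi il/(p+1)},\qquad \eta_l=\frac{\tau}{p+1}\sum_{j=0}^pq_jh_l^{-j}=O(h^{p+1}).$$

Summing Neumann series over the roots of unity gives, with $J=F'(z)$,

$$\sum_{l=0}^p\eta_l(I-h_lJ)^{-1}=\tau\,q(J)\big(I-(hJ)^{p+1}\big)^{-1}.$$

Apply the $p+1$ maps $V_{h_l}\circ E_{h_l+\eta_l}$ in succession to $z$. Each moves the point by $O(h^{p+1})$, so their leading terms in (6) add up with an error $O(h^{2p+2})=O(\tau h)$. The resulting word therefore sends $z$ to

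$$z-\tau\,q(F'(z))F(z)+O(\tau h).$$

Its letters have modulus between $h/2$ and $2h$, and its iterates stay within $O(h)$ of $z$.

Choose $h$ so that $\delta/\tau$ is an integer, and repeat this word $\delta/\tau$ times. The field in (5) is uniformly bounded and Lipschitz near the arc. Hence the errors relative to $y(\nu\tau)$ satisfy $r_{\nu+1}\le(1+C\tau)r_\nu+C\tau h$, with $r_0=0$. They tend to zero uniformly as $h\to0$. ∎

For $m\ge1$, put

$$I_m=\Big[\frac\pi2+\frac1m,\ \frac\pi2+\frac2m\Big],\qquad K_m=\big\{\lambda:\ |\lambda|\le m,\ \ |\operatorname{Im}(e^{-i\theta}\lambda)|\ge m^{-2}\text{ for all }\theta\in I_m\big\}.$$

Every $\lambda\ne0$ belongs to $K_m$ for all large $m$. Exhaustions of this kind are a classical way to obtain pointwise limits from Runge's theorem [10].

An *$m$-word* is a concatenation of $1/\delta$ words, called *rounds*, where $1/\delta$ is a positive integer. Each round is supplied by Lemma 1 for the time $\delta$, some $\Lambda\ge m$, some $\varepsilon\le\delta e^{-m}$, and some polynomial $q$ satisfying

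$$|\lambda q(\lambda)-1|\le e^{-m}\quad\text{on }K_m. \tag{7}$$

**Lemma 2.** *Under Condition (A), there are $m_0$ and radii $\rho_m$ such that the following hold for $m\ge m_0$. We have $10e^{-m}\le\rho_m$ and $0.6\rho_m<\rho_{m+1}$. If $\eta=\|x-x^*\|\le\rho_m$, then every $m$-word applied to $x$ keeps all iterates within $\eta+2e^{-m}$ of $x^*$ and ends within $\eta/2+e^{-m}$ of $x^*$.*

*If $F\in\mathcal P_{n,d}$ and $F'(x^*)$ has no purely imaginary eigenvalue, then $\rho_m=\rho$ may be taken constant. In that case the same $\rho$ and $m_0$ serve for all systems near $F$, at their zeros near $x^*$.*

**Proof.** Let $J=F'(x^*)$. Its spectrum can accumulate only at $1$, and all its other spectral points are poles of the resolvent. Enclose the finitely many purely imaginary eigenvalues in discs of radius $m^{-2}$. Enclose the rest of the spectrum in finitely many fixed disjoint discs whose closures miss the imaginary axis.

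For large $m$, all these closed discs lie in $K_m$. For the small ones this follows from $|\operatorname{Im}(e^{-i\theta}ib)|\ge|b|/(2m)$ for real $b$ and $\theta\in I_m$. There is a $p$ such that, for large $m$, we have $\|(\lambda I-J)^{-1}\|\le m^p$ outside the open discs.

Put $\rho_m=m^{-p-1}$. For large $m$ and $x\in\bar U(x^*,2\rho_m)$, the Banach lemma shows that the discs contain the spectrum of $F'(x)$, with resolvent at most $2m^p$ on their boundaries. Cauchy's formula and (7) give

$$\|q(F'(x))-F'(x)^{-1}\|\le Cm^pe^{-m}.$$

Since $N(x)=x-x^*+O(\|x-x^*\|^2)$, it follows for large $m$ that

$$\|q(F'(x))F(x)-(x-x^*)\|\le\tfrac14\|x-x^*\|.$$

By variation of constants and Gronwall's inequality, solutions of (5) starting in $\bar U(x^*,\rho_m)$ satisfy $\|y(s)-x^*\|\le e^{-3s/4}\|y(0)-x^*\|$.

For large $m$, the map $F$ is bounded by $m$ on the $1/m$-neighborhood of this ball, so Lemma 1 applies. One round changes the error $\eta$ to at most $e^{-3\delta/4}\eta+\delta e^{-m}$. This keeps the point in $\bar U(x^*,\rho_m)$, because $1-e^{-3\delta/4}\ge\delta/2$. Iterating over $1/\delta$ rounds and using $e^{-3/4}<1/2$ proves the first part.

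If there are no purely imaginary eigenvalues, the discs and the resolvent bound do not depend on $m$. The same estimates then hold on a fixed small ball, uniformly for nearby systems. ∎

Next we construct the barrier that stops eigenvalues. For $M\ge1$, define a holomorphic function on $\mathbb C\setminus\mathbb R$ by

$$H_M(\zeta)=\exp(\sqrt M\pm iM\zeta)\quad\text{for }\pm\operatorname{Im}\zeta>0 .$$

Thus $|H_M(\zeta)|=\exp(\sqrt M-M|\operatorname{Im}\zeta|)$. Consider the scalar equation

$$\frac{d\zeta}{d\tau}=-c-aH_M(\zeta),\qquad 0\le\tau\le1. \tag{8}$$

Call an initial value *safe* if its solution exists on $[0,1]$ and satisfies $|\operatorname{Im}\zeta|>2/M$ throughout.

**Lemma 3.** *Let $|c|\le\Lambda$ and $1/\Lambda\le|a|\le\Lambda$. For $M\ge M_0(\Lambda)$, the unsafe initial values in any vertical strip of width $L\ge1$ have area at most $C(\Lambda)LM^{-1/2}$.*

**Proof.** The points with $|\operatorname{Im}\zeta_0|\le2/\sqrt M$ contribute $4LM^{-1/2}$. By the symmetry $(\zeta,a,c)\mapsto(-\zeta,-a,-c)$, it remains to consider unsafe $\zeta_0$ with $\operatorname{Im}\zeta_0>2/\sqrt M$.

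The function $v=1/H_M(\zeta)$ satisfies the linear equation

$$v'=iM(cv+a),\qquad |v(0)|\ge e^{\sqrt M}.$$

The field in (8) is bounded, so an unsafe solution reaches $\operatorname{Im}\zeta=2/M$ at some first time $\tau\le1$. At that time $|v(\tau)|=e^{2-\sqrt M}$.

If $|c|\le1/M$, Gronwall's inequality gives $|v(0)|\le e(|v(\tau)|+M\Lambda)$, which is impossible for large $M$. Hence $|c|>1/M$. From $cv(0)+a=(cv(\tau)+a)e^{-iMc\tau}$ we then get

$$v(0)=\frac ac\,e^{-iMc\tau}\big(1+O(Me^{-\sqrt M})\big).$$

Taking logarithms yields

$$\zeta_0=\zeta_*+c\tau+O(e^{-\sqrt M})\pmod{2\pi/M},$$

where $\zeta_*$ depends only on $a$, $c$ and $M$. Modulo the real period $2\pi/M$, the point $\zeta_0$ thus lies within $O(e^{-\sqrt M})$ of a segment of length at most $\Lambda$. Such points have area $O(e^{-\sqrt M})$ per period, and the strip meets $O(LM)$ periods. ∎

The *Newton arc* of $(F,x)$ is the solution of $Y'=-N(Y)$, $Y(0)=x$, on $[0,1]$. Along it,

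$$F(Y(s))=e^{-s}F(x). \tag{9}$$

Let $G$ be the set of pairs whose Newton arc exists and passes only through regular pairs. It is an open subset of the disjoint union of the spaces $\mathcal P_{n,d}\times\mathbb C^n$. The following lemma is the central step.

**Lemma 4.** *Let $Q\subset G$ be compact, $m\ge1$ and $\varepsilon>0$. There is a random $m$-word, taking finitely many values, with the following property. For each $(F,x)\in Q$, with probability at least $1-\varepsilon$, the word applied to $x$ keeps all iterates within $\varepsilon$ of the Newton arc and ends within $\varepsilon$ of $Y(1)$.*

**Proof.** *Step 1: the construction.* Choose $0<\sigma\le\varepsilon$ so that the pairs $(F,z)$ with $z$ at distance at most $2\sigma$ from the Newton arc of some $(F,x)\in Q$ form a compact set $Q'$ of regular pairs. Choose $0<r\le m^{-2}/4$ so that $4r\le|\lambda_j|\le1/r$ on $Q'$.

Constants denoted by $C$, and those in $O$-terms, depend only on $Q'$, $r$ and $m$. Constants $C_M$ may also depend on $M$. On $Q'$, the differences $|\lambda_j-\lambda_l|$ for $j\ne l$ and the moduli of the quantities (4) are at least $1/C$. We shall first take $M$ large and then $\delta$ small, with $1/\delta$ an integer.

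For $\theta\in I_m$ and $w$ in the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le r$, set

$$\zeta(\lambda)=\frac{e^{-i\theta}\lambda-w}{\delta},\qquad K(\theta,w)=\{\lambda:\ 4r\le|\lambda|\le1/r,\ \ |\operatorname{Im}\zeta(\lambda)|\ge1/M\}.$$

The removed strip joins the inner disc to the exterior, so $K(\theta,w)$ has connected complement. Runge's theorem gives a polynomial $q$ with

$$|\lambda q(\lambda)-1-H_M(\zeta(\lambda))|<\delta\quad\text{on }K(\theta,w). \tag{10}$$

The same $q$ satisfies (10) for nearby parameters. By compactness, we may take $q$ to be a measurable function of $(\theta,w)$ with finitely many values.

On $K_m$ we have $|\operatorname{Im}\zeta|\ge(m^{-2}-r)/\delta$. For small $\delta$, therefore, $K_m\subset K(\theta,w)$ and (10) implies (7).

For each of $1/\delta$ rounds, draw $\theta$ and $w$ independently and uniformly. Use the word of Lemma 1 for the resulting $q$, the time $\delta$, the accuracy $\delta^2$, and a bound $\Lambda\ge m$ large enough for $Q'$. For small $\delta$, the concatenation is an $m$-word.

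*Step 2: one round.* Condition on the earlier rounds, and suppose that the current round starts at a point $z$ within $\sigma$ of the Newton arc. Let $y$ solve (5) with $y(0)=z$, and put $\zeta_j=\zeta(\lambda_j(y))$. As long as

$$\|y-z\|\le\sigma\quad\text{and}\quad|\operatorname{Im}\zeta_j|\ge1/M\ \text{ for all }j, \tag{11}$$

the spectral decomposition and (10) give

$$y'=-N(y)-\sum_lH_M(\zeta_l)P_l(y)N(y)+O(\delta). \tag{12}$$

In particular $\|y'\|\le C_M$, so for small $\delta$ the first inequality in (11) remains strict. In the rescaled time $\tau=s/\delta\in[0,1]$,

$$\frac{d\zeta_j}{d\tau}=-e^{-i\theta}d\lambda_j[N]-\sum_lH_M(\zeta_l)\,e^{-i\theta}d\lambda_j[P_lN]+O(\delta). \tag{13}$$

While all $|\operatorname{Im}\zeta_l|\ge1$, the right side of (13) is bounded by a constant $C_0$ independent of $M$. Call the round *quiet* if all $|\operatorname{Im}\zeta_l(0)|>C_0+1$. In a quiet round, all $|\operatorname{Im}\zeta_l|$ stay above $1$, so (11) holds throughout and

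$$y'=-N(y)+O\big(e^{\sqrt M-M}+\delta\big). \tag{14}$$

Since $w$ is uniform, the probability that the round is not quiet is at most $C\delta$.

If the round is not quiet, let $j$ be the first index with $|\operatorname{Im}\zeta_j(0)|\le C_0+1$. Say that the round *fails* in either of the following cases.

* Some $l\ne j$ has $|\operatorname{Im}\zeta_l(0)|\le\delta^{-1/2}$.
* The value $\zeta_j(0)$ is unsafe for (8) with $c=e^{-i\theta}d\lambda_j[N]$ and $a=e^{-i\theta}d\lambda_j[P_jN]$, both evaluated at $z$.

The first case requires $|\operatorname{Im}(e^{-i\theta}(\lambda_j-\lambda_l))|\le2\sqrt\delta$, which has probability at most $C\sqrt\delta$. Given $\theta$, it also confines $w$ to a set of probability at most $C\delta$. For the second case, fix $\theta$. Each $\zeta_j(0)$ is uniform on a square of side $2r/\delta$, and Lemma 3 applies because of (4). Summing over the indices gives

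$$\Pr(\text{the round fails})\le C\delta\big(\sqrt\delta+M^{-1/2}\big). \tag{15}$$

Suppose that the round is not quiet and does not fail. While (11) holds, all speeds in (13) are at most $C_M$. So for $l\ne j$ we have $|\operatorname{Im}\zeta_l|\ge\delta^{-1/2}-C_M$, and hence $|H_M(\zeta_l)|\le\delta$ for small $\delta$. The coefficients in (13) change by at most $C_M\delta$ during the round. Therefore $\zeta_j$ solves (8) up to an error of at most $C_M\delta$.

The field in (8) is $C_M$-Lipschitz on each half-plane $\pm\operatorname{Im}\zeta\ge1/M$. By Gronwall's inequality, $\zeta_j$ stays within $C_M\delta<1/M$ of the safe solution. Thus (11) remains strict for the whole round, and the round moves the point by at most $C_M\delta$.

*Step 3: all rounds.* Let $r_\nu$ be the distance from the point reached after $\nu$ rounds to $Y(\nu\delta)$. Stop at the first failure, or as soon as $r_\nu>\sigma$. Before stopping, (14), Step 2 and the Lipschitz bound for $N$ give

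$$r_{\nu+1}\le e^{C\delta}r_\nu+C\delta\big(e^{\sqrt M-M}+\delta\big)+C_M\delta\,\mathbf 1_{\{\text{the round is not quiet}\}}.$$

The expected number of rounds that are not quiet is at most $C$. By Markov's inequality and (15), outside an event of probability at most $C(\sqrt\delta+M^{-1/2})$ there are at most $\delta^{-1/2}$ such rounds and no failure. In that case

$$r_\nu\le Ce^{\sqrt M-M}+C_M\sqrt\delta .$$

Choose $M$ and then $\delta$ so that this bound is below $\sigma/2$ and the exceptional probability is below $\varepsilon$. Outside the exceptional event the process is then never stopped. The iterates inside a round stay within $C_M\delta$ of its starting point, which completes the proof. ∎

**Lemma 5.** *Suppose that $F$ satisfies (b1) and (b3), and let $\Psi_F$ be the map defined by any word. Then $(F,\Psi_F(x))\in G$ for almost every $x$.*

**Proof.** By (4), no eigenvalue is constant near a regular point. Hence $\det(I-\alpha F')\not\equiv0$ for every $\alpha$. A polynomial self-map of $\mathbb C^n$ whose Jacobian determinant is not identically zero pulls null sets back to null sets. This applies to $F$ and to each $E_\alpha$, so it suffices to treat the empty word.

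Choose an algebraic hypersurface $Z$ that contains $F(\{x:\Delta(F,x)=0\})$ and all values over which $F$ is not proper. Over $\mathbb C^n\setminus Z$, the map $F$ is a proper local homeomorphism, and hence a covering. The set $\{uz:1\le u\le e,\ z\in Z\}$ is semialgebraic of real dimension at most $2n-1$, so it is null. If $F(x)$ lies outside this set, the path $e^{-s}F(x)$, $0\le s\le1$, avoids $Z$. Its lift starting at $x$ is the Newton arc and passes only through regular pairs. ∎

We can now prove the convergence theorems.

**Theorem 1.** *There is a random sequence of nonzero complex numbers $\alpha_t\to0$, with a law independent of the equation and of the space, such that Method (3) has the following properties.*

*(i) For every realization and all $F,x^*$ satisfying Condition (A), we have $x_t\to x^*$ uniformly for $x_0$ in some neighborhood of $x^*$.*

*(ii) For every $F$ satisfying Condition (B), with probability one, $x_t$ converges to a zero of $F$ for almost every $x_0\in\mathbb C^n$.*

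**Proof.** Systems satisfying (b3) form an open subset of the disjoint union of the spaces $\mathcal P_{n,d}$, and they also satisfy (b1). Exhaust this subset by increasing compact sets $\mathcal F_m$. Let $\gamma$ denote the standard Gaussian measure on each $\mathbb C^n$. The sequence will be a concatenation of independent *stages*, where stage $m$ is a random $m$-word with finitely many values. Its letters have modulus at most $e^{-m}$, so $\alpha_t\to0$.

Suppose that the first $m-1$ stages are defined. Let $\Psi$ be one of the finitely many values of their concatenation, and let $F\in\mathcal F_m$. By Lemma 5, there is a compact set $S$ with $\gamma(S)\ge1-2^{-m}$ such that $(F,\Psi_F(x_0))\in G$ for all $x_0\in S$. Since $G$ is open, the same $S$ works on a compact neighborhood of $F$. Finitely many such neighborhoods cover $\mathcal F_m$. We obtain a compact set $Q_m\subset G$ such that, for all $F\in\mathcal F_m$ and all $\Psi$,

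$$\gamma\{x_0:(F,\Psi_F(x_0))\in Q_m\}\ge1-2^{-m}.$$

Define stage $m$ by Lemma 4 for $Q_m$. Take $\varepsilon\le2^{-m}$ so small that moving a distance $\varepsilon$ from any of the Newton arcs changes the value of $F$ by at most $2^{-m}$.

(i) The first $m_0-1$ stages define a continuous map near $x^*$ that fixes $x^*$. It therefore sends some neighborhood of $x^*$ into $U(x^*,\rho_{m_0})$. By Lemma 2, the errors at the beginnings of the later stages satisfy $\eta_m\le\rho_m$ and $\eta_{m+1}\le\eta_m/2+e^{-m}$. The errors within stage $m$ are at most $\eta_m+2e^{-m}$. All of these tend to zero uniformly.

(ii) Draw $x_0$ from $\gamma$, independently of the steps. Let $f_m$ be the norm of $F$ at the beginning of stage $m$. For large $m$ we have $F\in\mathcal F_m$. By (9), with probability at least $1-2^{1-m}$,

$$f_{m+1}\le e^{-1}f_m+2^{-m},\qquad \|F(x_t)\|\le f_m+2^{-m}\ \text{ throughout stage }m .$$

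By the Borel–Cantelli lemma, these inequalities almost surely hold for all large $m$. Then $F(x_t)\to0$.

By (b2), the sequence $x_t$ is bounded. Also by (b2), the zero set of $F$ is a compact algebraic set, hence finite. Every accumulation point of $x_t$ is a zero and $x_{t+1}-x_t\to0$, so $x_t$ converges to one zero. Fubini's theorem gives (ii). ∎

**Theorem 2.** *There is a deterministic sequence of nonzero complex numbers $\alpha_t\to0$ with the following properties.*

*(i) Method (3) converges locally to $x^*$ whenever Condition (A) holds.*

*(ii) For all $n,d\ge1$, there is an open set $\Omega_{n,d}\subset\mathcal P_{n,d}\times\mathbb C^n$ of full measure on which Method (3) converges to a zero.*

*(iii) For each $(F,x_0)\in\Omega_{n,d}$ and all $k\ge k_0(F,x_0)$, the stationary $k$-step method that repeats $\alpha_0,\dots,\alpha_{k-1}$ cyclically converges at least linearly to the same zero.*

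**Proof.** Condition (B) holds almost everywhere in $\mathcal P_{n,d}$ for $d\ge2$. By Theorem 1 and Fubini's theorem, almost every realization gives convergence to a zero for almost every $(F,x_0)$, simultaneously for all $n\ge1$ and $d\ge2$. Fix such a realization. It satisfies (i). For an invertible affine map, local convergence implies global convergence, which settles $d=1$.

Let $\Omega_{n,d}$ consist of the pairs for which the method converges to a simple zero at which $F'$ has no purely imaginary eigenvalue. Almost every $F$ has finitely many zeros, all simple. For such an $F$, the system $e^{i\varphi}F$ has no purely imaginary eigenvalue at any zero, except for finitely many $\varphi\in[0,2\pi)$. Lebesgue measure is invariant under these rotations, so $\Omega_{n,d}$ has full measure.

Let $(F,x_0)\in\Omega_{n,d}$ have limit $x^*$, and take $\rho,m_0$ from the second part of Lemma 2. Some stage $m\ge m_0$ begins within $\rho/2$ of $x^*$. For nearby pairs, that stage begins within $\rho$ of the nearby zero, and Lemma 2 gives convergence to it. Hence $\Omega_{n,d}$ is open.

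Finally, let $\Psi_k$ be the map given by the first $k$ steps. By Theorem 1(i), there is a ball $U(x^*,\rho')$ that $\Psi_k$ maps into $U(x^*,\rho'/2)$ for all large $k$. Also $\Psi_k(x_0)\in U(x^*,\rho')$ for large $k$. Since $\Psi_k$ fixes $x^*$, the Schwarz lemma gives $\|\Psi_k(x)-x^*\|\le\frac12\|x-x^*\|$ on that ball. This proves (iii). ∎

One frozen random matrix removes (b3), and one preliminary step removes the exceptional starting points.

**Theorem 3.** *Let $\alpha_t$ be the random sequence of Theorem 1. Let $A$ and $B$ be $n\times n$ matrices with independent standard complex Gaussian entries, independent of each other and of the sequence. For every $F$ satisfying (b1) and (b2), and every $z\in\mathbb C^n$, the method*

$$x_0=z-BF(z),\qquad x_{t+1}=x_t-\alpha_tA^{-1}F(x_t)$$

*converges to a zero of $F$ with probability one.*

**Proof.** If $F(z)=0$, the iterates are constant. Otherwise $x_0$ has a density. Affine maps are covered by Theorem 1(i). For non-affine $F$, Theorem 1(ii) reduces the claim to showing that $A^{-1}F$ satisfies (b3) for almost every $A$.

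Choose $x$ with $F'(x)$ invertible, $F(x)\ne0$ and $F''(x)\ne0$. Put $T=F'(x)^{-1}F''(x)$. For a basis $v_1,\dots,v_n$ with dual basis $\ell_1,\dots,\ell_n$, define

$$R=\Big(\sum_j j\,v_j\ell_j\Big)F'(x)^{-1}.$$

The derivative of $RF$ at $x$ has eigenvalues $1,\dots,n$, and $RF$ has the same Newton field as $F$. For $RF$, the quantity (4) equals

$$j\,\ell_j(N(x))\,\ell_j(T(v_j,v_j)).$$

For each $j$, this is nonzero for some basis. Indeed, choose $v_j$ with $T(v_j,v_j)\ne0$, and then a functional $\ell_j$ with $\ell_j(v_j)=1$ that vanishes at neither $N(x)$ nor $T(v_j,v_j)$. Complete $v_j$ by a basis of $\ker\ell_j$.

These $n$ quantities are nonzero rational functions of the basis, so some basis makes all of them nonzero. Hence the polynomial $R\mapsto\Delta(RF,x)$ is not identically zero, and it is almost surely nonzero at $R=A^{-1}$. ∎

The last result shows which features cannot be improved. For $F(x)=\lambda x$ on $\mathbb C$, Method (3) gives $x_t=p_t(\lambda)x_0$, where $p_t(\lambda)=\prod_{s<t}(1-\alpha_s\lambda)$.

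**Proposition 1.**

*(i) If the steps are real and $\operatorname{Re}\lambda^2\le0$, then $p_t(\lambda)$ and $p_t(-\lambda)$ cannot both tend to zero.*

*(ii) If the steps are bounded, then $\limsup_t|p_t(\lambda)|^{1/t}\ge1$ on a subset of positive measure of every circle centered at $0$. In particular, no periodic sequence has property (i) of Theorem 2.*

*(iii) For every positive function $\omega(t)\to\infty$, there is a bounded sequence of steps such that $\|x_t-x^*\|=O(e^{-t/\omega(t)})$ whenever Condition (A) holds and $x_0$ is close enough to $x^*$.*

**Proof.** (i) We have $|p_t(\lambda)p_t(-\lambda)|=\prod_{s<t}|1-\alpha_s^2\lambda^2|\ge1$.

(ii) The functions $t^{-1}\log|p_t|$ are uniformly bounded above on the circle, and their means are nonnegative by Jensen's formula. By Fatou's lemma, their upper limit has nonnegative mean. For periodic steps, $p_t(\lambda)\to0$ forces geometric decay, which gives the second assertion.

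(iii) Fix one $m$-word for each $m$, and let $k_m$ be the greatest length among the first $m$ of them. Apply the $m$th word at least once, and repeat it until $\omega(t)\ge2k_{m+1}$ for all later times. Then pass to the next word.

By Lemma 2 and the Schwarz lemma, a word with $m\ge m_0$ multiplies the error on $U(x^*,\rho_m)$ by at most $0.6$, and its initial segments multiply it by at most $2$. While the $m$th word is in use and $m$ is large, the error is therefore at most

$$C\,0.6^{\,t/k_m}\le C\,0.36^{\,t/\omega(t)}\le Ce^{-t/\omega(t)}.\qquad∎$$

**Remark 1.** Exceptional starting points are unavoidable in Theorem 2. Suppose that $F$ has at least two zeros, and that all its zeros are simple and have no purely imaginary eigenvalue. Their basins are then disjoint nonempty open sets, which cannot cover $\mathbb C^n$.

**Remark 2.** For $n=1$, the method of Theorem 3 is Method (3) with random steps, and it covers every nonconstant polynomial and every starting point. Theorem 3 is thus a derivative-free counterpart, valid also for systems, of the root-finding theorem in [5]. Unlike the parameters there, our steps are not identically distributed.

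## 4. Conclusions

Over the complex numbers, the linear operator in Method (2) need not contain any information about the equation. Compared with the semi-local theory of [1] and the global methods of [4,5], the results have the following features:

1. One predetermined sequence of scalars gives local convergence at every simple zero in finite dimension. The same holds in Banach spaces when the derivative at the zero is an invertible compact perturbation of the identity.
2. The same sequence is generally convergent for polynomial systems of every dimension and degree, without derivatives, memory, conjugation or tests.
3. Almost every pair $(F,x_0)$ with $F$ polynomial lies in the convergence region of the associated $k$-step method for all large $k$.

The construction is not a practical algorithm. Its stages are extremely long, and we have no bound on the number of steps needed to approach a zero. The almost linear local rate of Proposition 1(iii) is proved for a different sequence, for which we do not claim general convergence. How fast a generally convergent sequence of steps can be remains open.

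## References

1. Argyros, I.K.; George, S. Unified semi-local convergence for k-step iterative methods with flexible and frozen linear operator. *Mathematics* **2018**, *6*, 233.
2. Smale, S. On the efficiency of algorithms of analysis. *Bull. Amer. Math. Soc.* **1985**, *13*, 87–121.
3. McMullen, C. Families of rational maps and iterative root-finding algorithms. *Ann. of Math.* **1987**, *125*, 467–493.
4. Shub, M.; Smale, S. On the existence of generally convergent algorithms. *J. Complexity* **1986**, *2*, 2–11.
5. Sumi, H. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. *Comm. Math. Phys.* **2021**, *384*, 1513–1583.
6. Opfer, G.; Schober, G. Richardson's iteration for nonsymmetric matrices. *Linear Algebra Appl.* **1984**, *58*, 343–361.
7. Meli, E.; Morini, B.; Porcelli, M.; Sgattoni, C. Solving nonlinear systems of equations via spectral residual methods: Stepsize selection and applications. arXiv:2005.05851, 2020.
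8. Shugart, H.; Altschuler, J.M. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
9. Hirsch, M.W.; Smale, S. On algorithms for solving f(x) = 0. *Comm. Pure Appl. Math.* **1979**, *32*, 281–312.
10. Rudin, W. *Real and Complex Analysis*, 3rd ed.; McGraw-Hill: New York, NY, USA, 1987.
11. Jelonek, Z. The set of points at which a polynomial map is not proper. *Ann. Polon. Math.* **1993**, *58*, 259–266.
12. Suzuki, M. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. *Phys. Lett. A* **1990**, *146*, 319–323.
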